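\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools,enumitem}
\usepackage[colorlinks,citecolor=red,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{corol}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\mI}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\mzero}{\bm{0}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\perr}{\Pr_{\mathrm{err}}}
\newcommand{\pblk}{\Pr_{\mathrm{block}}}
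\newcommand{\popt}{\Pr_{\mathrm{opt}}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\maj}{maj}
\renewcommand{\epsilon}{\varepsilon}

\title{Constant-Depth Quantum Receivers with Exponentially Small Block-Error
Probability for Random LDPC Codes in the Tree Success Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation with quantum messages (BPQM) is an optimal decoder for
pure-state channels on trees. Mandal, Piveteau, Renes and Pfister proved that
random regular LDPC codes of length $N$ and variable degree at least three have
vanishing block-error probability throughout the BPQM success region. Their
decoder makes up to $N$ successive measurements of growing size. We show that,
for each fixed channel in the same region, a quantum circuit of \emph{constant
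depth} followed by a linear-time classical computation decodes all but a
vanishing fraction of these codes with block-error probability
$e^{-\Omega(N)}$. The bound survives arbitrary faults at a small constant
fraction of the channel outputs and quantum gates. It holds over every finite
field and for every symmetric channel, pure or mixed, whose optimal symbol error
on the computation tree tends to zero. If no two channel outputs are orthogonal,
the exponential order is optimal, and the ensemble-average error is within a
constant factor of that of the best measurement. The key step is to estimate
each symbol from a thin shell of distant outputs, which keeps the disturbance
caused by a failed measurement from spreading. We also treat finite-support
irregular ensembles with variable degrees at least three. For random regular
max-LINSAT over prime fields, it follows that every satisfaction ratio that
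decoded quantum interferometry attains in the BPQM success region is attained,
to any fixed accuracy, in constant depth. The success region for pure-state
channels is not enlarged.
\end{abstract}

\section{Introduction}

When a codeword $\bc$ of a linear code $\cC\subseteq\F_q^N$ passes through a
memoryless classical--quantum (CQ) channel $W$, the receiver holds the state
\begin{align*}
   \rho_{\bc}\coloneqq W(c_1)\otimes\cdots\otimes W(c_N).
\end{align*}
Joint measurements of the outputs can tolerate more noise than separate ones, and
it is natural to ask how simple such a measurement can be. The same decoding task
appears in Regev's reduction~\cite{regev,ct} and in decoded quantum
interferometry (DQI)~\cite{dqi,shutty}, where the decoder is run coherently to
erase a register. In that setting the code is dictated by an optimization
instance and cannot be designed to suit the receiver. Random sparse instances
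lead to random low-density parity-check (LDPC) codes.

Belief propagation with quantum messages (BPQM) decodes optimally when the
channel outputs are pure and the Tanner graph is a tree~\cite{renes,pr}. The
symmetric pure-state channels for which its symbol error on the
$(d_v,d_c)$-regular computation tree tends to zero form the \emph{BPQM success
region}. Mandal, Piveteau, Renes and Pfister~\cite[Theorem~30]{mprp} carried this
guarantee from trees to finite codes. For prime $q$, $d_v\geq3$ and every channel
in the region, they proved that the ensemble-average block-error probability
tends to zero. Their decoder measures the symbols one after another, each on a
tree of depth $\Theta(\log\log N)$, and recovers the symbols near short cycles by
Gaussian elimination. Gao's union bound~\cite{gao} shows that all the
measurements succeed, except with probability $\exp(-(\log N)^{a})$ for some
constant $a>1$.

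Deeper trees cannot make this error exponentially small. A tree of depth $\ell$
has at least $((d_v-1)(d_c-1))^\ell$ variables, yet it carries a local codeword
of weight $O((d_v-1)^\ell)$ that is nonzero at the root. For nonorthogonal
outputs, a symbol estimated from any tree that fits in the graph is therefore
wrong with probability at least $\exp(-O(N^\theta))$, for some $\theta<1$. An
exponentially reliable decoder built from such estimates must let some of them
fail and repair the failures later. This is routine for classical channels. In
the quantum case, a failed measurement may corrupt every output it touches and so
cause the overlapping measurements to fail in turn. A union bound gives no
information once many failures are expected.

In this paper, we construct measurements for which such cascades stay small. As a
result, trees of constant depth suffice, the measurements run in a constant
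number of parallel layers, and the block error decays exponentially.

\paragraph{Related work on quantum message passing.}
BPQM is due to Renes~\cite{renes}. Its block optimality on trees was proved
in~\cite{pr}, and it was extended to prime alphabets in~\cite{mp}. A
paired-measurement variant for mixed binary channels was analysed on trees
in~\cite{bmp}. The two-stage decoder of~\cite{mprp} has since been adapted to
Gibbs-state preparation by Piveteau, Quek and Franco
Garrido~\cite[Theorem~6.2]{pqf}, and to exchangeable coefficient laws by Jordan,
Nguyen and Zhou~\cite{jnz}. The latter authors and, independently, Augustino et
al.~\cite{acf} identified the BPQM threshold with the reconstruction threshold of
the dual tree model. For the channels and ensembles they study, Augustino et al.\
also showed that no local decoder succeeds beyond it. The achievability results
in these works give vanishing error by way of the decoder of~\cite{mprp}. We know
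of no earlier exponential error bound, and no constant-depth receiver, that
covers the whole region.

Several of our tools are established ones. Voting over disjoint parity sets goes
back to Gallager and Massey~\cite{gallager,massey}, and double-exponential decay
on trees is analysed in~\cite{ltzc} and~\cite[Theorem~26]{mprp}. Finishing a
local decoder by an expansion argument is the strategy of~\cite{lmss,bm}. Our
classical stage is a version of the flipping algorithms of Sipser and
Spielman~\cite{ss} and of Leverrier, Tillich and Z\'emor~\cite{ltz}. We expand the
quantum state over sets of failures in the manner of the fault-path arguments
of~\cite{tb,agp}. The new ingredients are the shell measurement and the bound on
how far its failures spread.

\paragraph{Contributions.}
Throughout, the field, the degrees and the channel are fixed, and all variable
degrees are at least three.
\begin{itemize}
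\item We define the \emph{tree success region} of symmetric CQ channels. It
  contains mixed-state channels, and its pure-state part is the BPQM success
  region. Theorem~\ref{thm:main} proves the following for every channel in it.
  \begin{enumerate}[label=(\roman*)]
  \item For all but a vanishing fraction of the regular ensemble, a
    constant-depth quantum circuit and an $O(N)$-time classical algorithm recover
    every codeword with error probability $e^{-\Omega(N)}$.
  \item The same bound holds if a small constant fraction of the locations in the
    quantum circuit are faulty, provided that the classical stage is reliable.
  \item The ensemble-average error is $O(N^{1-\lceil d_v/2\rceil})$. If no two
    outputs are orthogonal, it is within a constant factor of the optimum, and no
    measurement has error $e^{-\omega(N)}$ on any code of the ensemble.
  \end{enumerate}
\item Theorem~\ref{thm:irregular} extends these results to finite-support
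  irregular ensembles. It needs no hypothesis on the minimum distance, in
  contrast to~\cite[Theorem~35]{mprp}.
\item Theorem~\ref{thm:dqi} applies the receiver to random regular max-LINSAT over
  prime fields, for channels in the BPQM success region. The DQI satisfaction
  ratio is reached to any fixed accuracy in constant depth, for every right-hand
  side. For all but an exponentially small fraction of right-hand sides, the
  coherent Gibbs state is prepared in depth $O(\log N)$ with error
  $e^{-\Omega(N)}$. The guarantee in~\cite[Theorem~1]{jnz} is polynomial time and
  vanishing error.
\end{itemize}
The constants in these results are very large, and we have not tried to optimize
them.

The proof rests on one geometric choice. We estimate a symbol by a vote among
three branches of its neighbourhood, and in each branch we measure only a shell
of fixed thickness at a large distance. Earlier failures can spoil the vote only
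by reaching two branches. Unless one of them is very close to the symbol, this
places the symbol on a short path between two of them. Small sets in a random
graph contain few such paths. Consequently each spontaneous failure accounts for
a number of further failures that is polynomial in the radius of the shell,
whereas spontaneous failures are doubly exponentially rare in that radius.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the channels, circuits and ensembles.
Section~\ref{sec:tree} constructs the shell measurement, and
Section~\ref{sec:decoder} describes the decoder. Section~\ref{sec:disturbance}
bounds the spread of failures, and Section~\ref{sec:main} proves the main theorem.
Appendix~\ref{app:irregular} treats irregular ensembles,
Appendix~\ref{app:classical} analyses the classical stage, and
Appendix~\ref{app:dqi} gives the application to DQI.

\section{Preliminaries}\label{sec:prelim}

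\subsection{Notation and Circuit Model}
Let $q$ be a prime power and $[N]\coloneqq\{1,\dots,N\}$. We write $\wt$ for
Hamming weight and $d_{\min}$ for minimum distance. Implied constants never depend
on $N$, and $N$ is always taken sufficiently large. The function
$\maj(y_1,y_2,y_3)$ returns the value that occurs at least twice, and returns
$y_1$ if all three values differ.

A circuit has wires of a fixed finite dimension. Its ancillas start in $\ket0$,
and each gate is a unitary on at most two wires, which may be any two. A unitary
on boundedly many wires is a product of boundedly many gates. Classical running
time refers to a unit-cost random-access machine.

A \emph{location} of a circuit is a channel output, an ancilla preparation, a
gate, an idle step or a final single-wire measurement. At a \emph{faulty}
location, an adversary applies an arbitrary operation to the wires involved and to
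a private memory. The adversary may know the codeword. The set of faulty locations
is chosen before the circuit is run.

\subsection{Symmetric Classical--Quantum Channels}
\begin{defn}
A CQ channel $W$ assigns to each $x\in\F_q$ a density operator $W(x)$ on a
finite-dimensional space. It is \emph{symmetric} if for each $d\in\F_q$ there is a
unitary $U_d$ such that $W(x+d)=U_dW(x)U_d^\dagger$ for all $x$.
\end{defn}
The symmetric pure-state channels of~\cite{mprp} have this property, because a
circulant Gram matrix makes the shift of the output states an isometry. For a
vector $\bd$, put $U_{\bd}\coloneqq\bigotimes_iU_{d_i}$. Let
\begin{align*}
   \phi\coloneqq\min_{x,x'}\bigl\|\sqrt{W(x)}\sqrt{W(x')}\bigr\|_1 ,
\end{align*}
which is positive exactly when no two outputs are orthogonal.

\begin{lem}\label{lem:lower}
If a linear code has a nonzero codeword of weight at most $w$, then every
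measurement has block-error probability at least $\phi^{2w}/4$ on a uniformly
random codeword.
\end{lem}
\begin{proof}
Let $\bz$ be that codeword. By multiplicativity, the root fidelity of $\rho_{\bc}$
and $\rho_{\bc+\bz}$ is at least $\phi^w$. By the Fuchs--van de Graaf
inequality~\cite{fvdg}, the error probabilities on $\bc$ and $\bc+\bz$ sum to at
least
\begin{align*}
   1-\tfrac12\|\rho_{\bc}-\rho_{\bc+\bz}\|_1\geq1-\sqrt{1-\phi^{2w}}
   \geq\phi^{2w}/2 .
\end{align*}
Now average over $\bc$.
\end{proof}

\subsection{Regular LDPC Codes}
Fix $3\leq d_v<d_c$, and let $\Delta\coloneqq d_c$ be the largest degree. The
Tanner graph has $N$ variables with $d_v$ sockets each and $m=Nd_v/d_c$ checks
with $d_c$ sockets each, joined by a uniformly random matching. Independently,
each check draws the coefficients of its sockets from a fixed exchangeable law on
$(\F_q\setminus\{0\})^{d_c}$. An entry of the parity-check matrix $H$ is the sum
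of the coefficients on the corresponding edges, and $\cC_N\coloneqq\ker H$.
Independent uniform coefficients give the ensemble of~\cite{mprp}. General
exchangeable laws were considered in~\cite{jnz}.

Distances are counted in edges of the Tanner graph. A ball of radius $\ell$ has at
most $\Delta^{\ell+1}$ vertices. We say that it is a tree if it induces no cycle,
where two parallel edges count as a cycle. The next two lemmas are standard
first-moment estimates, which we prove in the form that we need.

\begin{defn}
For $0<\epsilon\leq1$, let
$\gamma(\epsilon)\coloneqq\Delta^{-1}(4e\Delta2^\Delta)^{-1/\epsilon}$. A Tanner
graph is \emph{$\epsilon$-sparse} if every set of $n\leq\gamma(\epsilon)N$
vertices, variables and checks together, spans at most $(1+\epsilon)n+\Delta$
edges.
\end{defn}

\begin{lem}\label{lem:sparse}
For fixed $\epsilon$, the graph is $\epsilon$-sparse with probability
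$1-O(N^{-\Delta})$.
\end{lem}
\begin{proof}
There are at most $(2eN/n)^n$ sets of $n$ vertices, and each has at most
$\Delta n\leq N$ sockets on either side. Any $a$ given variable sockets of the set
are all matched inside it with probability at most $(\Delta n/N)^a$. These sockets
can be chosen in at most $2^{\Delta n}$ ways. The probability of a violation is
therefore at most
\begin{align*}
   \sum_{1\leq n\leq\gamma(\epsilon)N}
   \left[2e\Delta2^\Delta\Bigl(\frac{\Delta n}{N}\Bigr)^{\epsilon}\right]^n
   \Bigl(\frac{\Delta n}{N}\Bigr)^{\Delta}
   \leq\sum_{n\geq1}2^{-n}\Bigl(\frac{\Delta n}{N}\Bigr)^{\Delta}
   =O(N^{-\Delta}).&\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{lem:small}
For each fixed $b\geq2$, the probability that $d_{\min}(\cC_N)\leq b$ is
$O(N^{1-\lceil d_v/2\rceil})$ and $\Omega(N^{-d_v})$.
\end{lem}
\begin{proof}
No check has exactly one edge to the support of a codeword. Fix $w\leq b$
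variables and reveal their edges one at a time. If they support a codeword, then
at least $\lceil wd_v/2\rceil$ of these edges land on a check that has already
been reached. Each does so with conditional probability $O(1/N)$. Summing
$O(N^{w-\lceil wd_v/2\rceil})$ over $1\leq w\leq b$ gives the upper bound.

With probability $\Omega(N^{-d_v})$, two given variables are joined to the same
$d_v$ distinct checks and have the same pair of coefficients at each of them. They
then support a codeword.
\end{proof}
Sharper estimates for uniform coefficients are given in~\cite{yang}.

\section{Measurements on Tree Factor Graphs}\label{sec:tree}
In this section, we turn a moderately reliable measurement on a tree of fixed
depth into a very reliable one that touches only a thin shell.

\subsection{The Tree Success Region}
A computation tree of depth $r$ has a root variable $o$ and $r$ further
generations of variables. Each variable outside the last generation has $d_v-1$
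child checks, and each check has $d_c-1$ child variables. For such a tree $T$,
with nonzero edge coefficients, let $\cC_T$ be the space of assignments that
satisfy its checks. Let $\perr(T)$ be the least probability of misidentifying
$c_o$ by a measurement of $\rho_{\bc}$, when $\bc$ is uniform on $\cC_T$. Write
$P_r(W)$ for the mean of $\perr(T)$ when the checks draw their coefficients as in
the ensemble.

\begin{defn}
The \emph{tree success region} $\Reg(d_v,d_c)$ is the set of symmetric CQ channels
$W$ with $\lim_{r\to\infty}P_r(W)=0$.
\end{defn}
For prime $q$ and a symmetric pure-state channel, BPQM attains
$\perr(T)$~\cite[Theorem~19]{mprp}. With uniform coefficients, the pure-state
channels in $\Reg(d_v,d_c)$ are therefore exactly those of the region
$\Reg_{\mathrm{BPQM}}(d_v,d_c)$ defined in~\cite{mprp}. A symmetric mixed-state
channel belongs to $\Reg(d_v,d_c)$ as soon as any tree measurement has vanishing
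error on it, for example the one of~\cite{bmp}. We will use membership only to
find one depth $r\geq1$ with
\begin{align}\label{eq:criterion}
   P_r(W)\leq\frac1{6\Delta^4}.
\end{align}

\begin{lem}\label{lem:base}
For every computation tree $T$ there is a POVM $\{M_y\}_{y\in\F_q}$ such that
$\Tr[M_{c_o}\rho_{\bc}]=1-\perr(T)$ for every $\bc\in\cC_T$.
\end{lem}
\begin{proof}
Take an optimal POVM $\{M'_y\}$ and set
$M_y\coloneqq|\cC_T|^{-1}\sum_{\bd\in\cC_T}U_{\bd}^\dagger M'_{y+d_o}U_{\bd}$. Then
\begin{align*}
   \Tr[M_{c_o}\rho_{\bc}]
   =\frac1{|\cC_T|}\sum_{\bd\in\cC_T}\Tr[M'_{c_o+d_o}\rho_{\bc+\bd}]
   =1-\perr(T).&\qedhere
\end{align*}
\end{proof}
We call this the \emph{base measurement} on $T$.

\subsection{Shell Measurements}
Fix $r$ satisfying~\eqref{eq:criterion}. For an integer $k\geq1$, to be chosen
later, put
\begin{align}\label{eq:parameters}
   t\coloneqq2k+1,\qquad L\coloneqq4(t+r),\qquad\eta\coloneqq2^{-2^k/3}.
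\end{align}
Let $j$ be a variable whose ball of radius $L$ is a tree, and root this tree at
$j$. Whenever we select checks at a variable, we do so by the order of its
sockets.

Consider a variable $u\neq j$ at distance at most $2t-4$ from $j$. Since
$d_v\geq3$, every variable has at least two child checks. For $a,a'\in\{1,2\}$,
use the $a$th child check of $u$ to express $c_u$ through the children of that
check. Then use the $a'$th child check of each of those children in the same way.
This expresses $c_u$, for all codewords $\bc$, as a fixed linear combination of at
most $\Delta^2$ symbols at distance $4$ below $u$. The four sets of variables
obtained in this way are disjoint. Call the first three $A_1(u),A_2(u),A_3(u)$.

For $0\leq h\leq k$, the variables at distance $2t-4h$ from $j$ form \emph{level
$h$}. We define an estimate $\hat c_u$ and a number $\pi(u)$ by induction on the
level.
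\begin{itemize}
\item At level $0$, let $T_u$ be the computation tree of depth $r$ below $u$. The
  estimate $\hat c_u$ is the outcome of the base measurement on $T_u$, and
  $\pi(u)\coloneqq\perr(T_u)$.
\item At a higher level, evaluate the three linear combinations on the estimates
  in $A_1(u)$, $A_2(u)$ and $A_3(u)$, and let $\hat c_u$ be the majority of the
  results. Set
  \begin{align}\label{eq:pi}
     \pi(u)\coloneqq\sum_{1\leq a<a'\leq3}
     \Bigl(\sum_{w\in A_a(u)}\pi(w)\Bigr)\Bigl(\sum_{w\in A_{a'}(u)}\pi(w)\Bigr).
  \end{align}
\end{itemize}
Level $k$ is at distance $2$ from $j$. Select three checks $f_1,f_2,f_3$ adjacent
to $j$. Solving $f_a$ for $c_j$, with the level-$k$ estimates in place of its
other symbols, gives a \emph{branch estimate} $y_a$. Let $\pi_{j,a}$ be the sum of
$\pi(u)$ over the children $u$ of $f_a$. The outcome of the \emph{shell
measurement} at $j$ is $\maj(y_1,y_2,y_3)$.

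Let $J_{j,a}$ be the set of variables in the trees $T_u$ that lie below $f_a$, and
let $J_j\coloneqq J_{j,1}\cup J_{j,2}\cup J_{j,3}$. Only the outputs in $J_j$ are
measured, and
\begin{align}\label{eq:shell}
   2t\leq\dist(j,u)\leq2t+2r\qquad\text{for all }u\in J_j .
\end{align}
The outputs closer to $j$ are deliberately left alone. What matters below is that
the thickness $2r$ does not grow with $k$.

\begin{lem}\label{lem:branch}
If the outputs in $J_{j,a}$ are in the state $\bigotimes_{i\in J_{j,a}}W(c_i)$ for
a codeword $\bc$, then $y_a\neq c_j$ with probability at most $\pi_{j,a}$.
\end{lem}
\begin{proof}
We show by induction that $\Pr\{\hat c_u\neq c_u\}\leq\pi(u)$ for each $u$ below
$f_a$ at levels $0,\dots,k$. Level $0$ is Lemma~\ref{lem:base}. Estimates at
distinct variables of one level depend on disjoint sets of outputs, so they are
independent. A wrong majority requires a wrong estimate in two of the sets
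$A_1(u),A_2(u),A_3(u)$, and~\eqref{eq:pi} is the union bound for this event. A
last union bound over the children of $f_a$ completes the proof.
\end{proof}

\subsection{Counting Good Coordinates}
Call $j$ \emph{good} if its ball of radius $L$ is a tree and
$\pi_{j,1}+\pi_{j,2}+\pi_{j,3}\leq\eta^2/4$. Let $G$ be the set of good
coordinates, and let $B\coloneqq[N]\setminus G$.

\begin{lem}\label{lem:good}
For each fixed $k$, we have $\Pr\{|B|>5\eta N\}\leq e^{-\Omega(N)}$.
\end{lem}
\begin{proof}
Condition on the matching, and suppose that the ball around $j$ is a tree. The
number $\pi(u)$ depends only on the coefficients at checks below $u$, so these
numbers are independent within each level. Let $p_h$ be their mean at level $h$.
Exchangeability gives $p_0=P_r(W)$, and~\eqref{eq:pi} gives
$p_{h+1}\leq3\Delta^4p_h^2$. With~\eqref{eq:criterion}, this yields
$3\Delta^4p_h\leq2^{-2^h}$. Hence
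\begin{align*}
   \E[\pi_{j,1}+\pi_{j,2}+\pi_{j,3}]\leq3\Delta p_k\leq2^{-2^k}=\eta^3,
\end{align*}
and by Markov's inequality $j\in B$ with conditional probability at most $4\eta$.

Revealing the ball around $j$ takes boundedly many pairings, each of which closes
a cycle with probability $O(1/N)$. Thus $\E|B|\leq4\eta N+O(1)$. Whether $j$ is
good depends only on its ball. So $|B|$ changes by $O(1)$ when two edges exchange
their check sockets, or when one check changes its coefficients. The martingale
that reveals the edges and then the coefficients therefore has $O(N)$ bounded
increments, as in~\cite{ru}. The Azuma--Hoeffding inequality gives the claim.
\end{proof}

\section{Constant-Depth Decoding of Regular LDPC Codes}\label{sec:decoder}

\subsection{The Quantum Stage}
Give each coordinate $j$ a register $R_j$ with basis $\{\ket y\}_{y\in\F_q}$,
initially in $\ket0$. Let $X_j^y$ be the unitary that adds $y$ to it. For
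$j\in G$, use Naimark's theorem to realize each base measurement of $j$ as a
projective measurement, with fresh ancillas that belong to $j$ alone. These
measurements act on disjoint systems. The shell measurement is a function of their
outcomes, so it is a projective measurement $\{\Pi_j(y)\}_{y\in\F_q}$. Define the
unitary
\begin{align*}
   V_j\coloneqq\sum_{y\in\F_q}\Pi_j(y)\otimes X_j^y .
\end{align*}
It acts only on the outputs in $J_j$, the ancillas of $j$, and $R_j$.

Set $\chi\coloneqq\Delta^{2r+1}$. By greedy colouring, divide $G$ into $\chi$
\emph{phases} so that distinct coordinates in one phase are at distance greater
than $2r$. Divide each phase further into $\Delta^{L+1}$ \emph{layers}, in which
distinct coordinates are at distance greater than $L$. By~\eqref{eq:shell}, the
unitaries in one layer act on disjoint systems.

The quantum stage applies the $V_j$ phase by phase and layer by layer, and then
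measures every $R_j$. It has constant depth and $O(N)$ gates. Given a finite table
of base measurements, its layout is computed from the Tanner graph in time $O(N)$.
We order $G$ by phase and then by layer, breaking ties arbitrarily, and write $V$
for the product of the $V_j$ in this order.

\subsection{The Classical Stage}
The measured word is passed to the algorithm of the following lemma, which is
stopped if it exceeds its time bound. Put $b_0\coloneqq8(\Delta+1)^2$ and
$b\coloneqq\Delta b_0$.

\begin{lem}\label{lem:classical}
There is $\delta_0>0$, depending only on $\Delta$, with the following property.
Suppose that a Tanner graph has degrees at most $\Delta$ and variable degrees at
least three, that it is $(1/b_0)$-sparse, and that $d_{\min}>b$. Then every $\be$
with $\wt(\be)\leq\delta_0N$ can be computed from $H\be$ in time $O(N)$. It can
also be computed by a bounded-fan-in, bounded-fan-out circuit of depth $O(\log N)$
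and size $O(N\log N)$.
\end{lem}
The proof is in Appendix~\ref{app:classical}.

\section{Controlling the Measurement Disturbance}\label{sec:disturbance}
In this section, the code and the transmitted codeword $\bc$ are fixed. We first
write the final state as a sum over sets of spontaneous failures. We then bound
the number of further failures that each set can cause.

\subsection{Expansion over Spontaneous Failures}
Choose a purification $\ket{\psi_x}$ of each $W(x)$. The $i$th output together
with its purifying system is called \emph{site $i$}. A vector is \emph{intact} at
site $i$ if it has $\ket{\psi_{c_i}}$ as a tensor factor there. Let $\Psi_{\bc}$
be the initial state, including the ancillas and registers.

\begin{lem}\label{lem:robust}
Let $j\in G$. Suppose that the ancillas of $j$ are in $\ket0$ in a vector $\Phi$,
and that $\Phi$ is intact on two of the sets $J_{j,1},J_{j,2},J_{j,3}$. Then
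$\|(V_j-X_j^{c_j})\Phi\|\leq\eta\|\Phi\|$.
\end{lem}
\begin{proof}
Let $a,a'$ be the two intact branches, and let $Q_a,Q_{a'}$ project onto the
events that their estimates differ from $c_j$. These projectors commute with each
other and with $\Pi_j(c_j)$. Two correct votes determine the majority, so
$\mI-\Pi_j(c_j)\leq Q_a+Q_{a'}$. Lemma~\ref{lem:branch} now gives
\begin{align*}
   \|(\mI-\Pi_j(c_j))\Phi\|^2\leq(\pi_{j,a}+\pi_{j,a'})\|\Phi\|^2
   \leq\tfrac14\eta^2\|\Phi\|^2 .
\end{align*}
Finally, $V_j-X_j^{c_j}=(V_j-X_j^{c_j})(\mI-\Pi_j(c_j))$, and the first factor has
norm at most $2$.
\end{proof}

\begin{defn}
For $Z\subseteq G$, the \emph{damaged set} $D(Z)\subseteq G$ is built by scanning
$G$ in order. A coordinate $j$ is included if $j\in Z$, or if at least two of
$J_{j,1},J_{j,2},J_{j,3}$ meet the union of the sets $J_i$ over the coordinates
$i$ included before it.
\end{defn}

\begin{lem}\label{lem:expansion}
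For every integer $s\geq1$, there is a decomposition
\begin{align*}
   V\Psi_{\bc}=\Theta+\sum_{Z\subseteq G,\ |Z|<s}\Phi_Z,
   \qquad\|\Theta\|\leq\binom Ns\eta^s .
\end{align*}
In $\Phi_Z$, the register $R_j$ holds $c_j$ for every $j\in G\setminus D(Z)$, and
every site outside $\bigcup_{i\in D(Z)}J_i$ is intact.
\end{lem}
\begin{proof}
Let $G_n$ consist of the first $n$ coordinates of $G$. We show by induction that
the state after the first $n$ unitaries equals
$\Theta_n+\sum_{Z\subseteq G_n,|Z|<s}\Phi_{n,Z}$, where
\begin{align*}
   \|\Theta_n\|\leq\binom ns\eta^s,\qquad\|\Phi_{n,Z}\|\leq\eta^{|Z|},
\end{align*}
and each $\Phi_{n,Z}$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item It is intact outside $\bigcup_{i\in D(Z)\cap G_n}J_i$.
\item The register $R_i$ holds $c_i$ for each $i\in G_n\setminus D(Z)$.
\item The ancillas and registers of the coordinates outside $G_n$ are in $\ket0$.
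\end{enumerate}
For $n=0$, take $\Phi_{0,\emptyset}=\Psi_{\bc}$ and $\Theta_0=0$. Let $j$ be the
next coordinate, and consider a set $Z\subseteq G_n$ with $|Z|<s$.

If $j\in D(Z)$, we do not split the term. We set
\begin{align*}
   \Phi_{n+1,Z}\coloneqq V_j\Phi_{n,Z},\qquad\Phi_{n+1,Z\cup\{j\}}\coloneqq0 .
\end{align*}
Since $V_j$ is unitary, the norm is unchanged. If $j\notin D(Z)$, then by (a) two
branches of $j$ are intact. We set
\begin{align*}
   \Phi_{n+1,Z}\coloneqq X_j^{c_j}\Phi_{n,Z},\qquad
   \Phi_{n+1,Z\cup\{j\}}\coloneqq(V_j-X_j^{c_j})\Phi_{n,Z}.
\end{align*}
By (c) and Lemma~\ref{lem:robust}, the second vector has norm at most
$\eta^{|Z|+1}$.

In both cases the two new vectors sum to $V_j\Phi_{n,Z}$. They satisfy (a)--(c),
because $V_j$ touches no site outside $J_j$ and because $D(Z\cup\{j\})$ contains
$j$ and agrees with $D(Z)$ on $G_n$. Define $\Theta_{n+1}$ as $V_j\Theta_n$ plus
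the new vectors whose index set has size $s$. Then
\begin{align*}
   \|\Theta_{n+1}\|\leq\binom ns\eta^s+\binom n{s-1}\eta^s=\binom{n+1}s\eta^s .
\end{align*}
Taking $n=|G|$ proves the lemma.
\end{proof}

\subsection{Counting Damaged Coordinates}
The next lemma is where we use that the measurement avoids the interior of its
ball.

\begin{lem}\label{lem:geometry}
Let $i,j\in G$ satisfy $\dist(i,j)>2r$, and suppose that $J_i$ meets $J_{j,a}$.
Then $\dist(i,j)\leq L$, and the shortest path from $j$ to $i$ passes through the
check $f_a$ of $j$.
\end{lem}
\begin{proof}
Take $u\in J_i\cap J_{j,a}$. By~\eqref{eq:shell}, both $i$ and $j$ are within
distance $L/2$ of $u$. A shortest path from $u$ to $i$ therefore stays in the ball
of radius $L$ around $j$, which is a tree. If $i$ were not below $f_a$, this path
would pass through $j$. We would then have
\begin{align*}
   \dist(i,u)=\dist(i,j)+\dist(j,u)>2r+2t,
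\end{align*}
contrary to~\eqref{eq:shell} for $i$.
\end{proof}

\begin{lem}\label{lem:count}
Let $K\coloneqq(18L\chi)^\chi$, and suppose that the graph is $(1/(4L))$-sparse.
Let $s\geq\Delta$ be an integer with $Ks\leq\gamma(1/(4L))N$. Then
$|D(Z)|\leq Ks$ whenever $|Z|\leq s$.
\end{lem}
\begin{proof}
Let $D_p$ be the part of $D(Z)$ in the first $p$ phases, and put
$n_p\coloneqq(18L\chi)^ps$. We prove $|D_p|\leq n_p$ by induction, starting from
$D_0=\emptyset$.

Let $Y$ consist of $Z$ and all vertices within distance $2r$ of $D_{p-1}$. Then
\begin{align*}
   |Y|\leq s+\chi n_{p-1}\leq y\coloneqq2\chi n_{p-1}.
\end{align*}
We grow a vertex set $\Gamma$, starting from $Y$, while scanning the members of
$D(Z)$ in phase $p$. We maintain the property that $\Gamma$ contains every member
of $D(Z)$ that precedes the current one.

Suppose that the current member $j$ is not in $\Gamma$. Then $j\notin Z$. So there
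are earlier coordinates $i,i'\in D(Z)$ and distinct branches $a,a'$ such that
$J_i$ meets $J_{j,a}$ and $J_{i'}$ meets $J_{j,a'}$. Both $i$ and $i'$ lie in
$\Gamma$, and both are at distance greater than $2r$ from $j$. For a coordinate of
an earlier phase, this holds because $j\notin Y$. For a coordinate of phase $p$,
it holds by the choice of the phases.

By Lemma~\ref{lem:geometry}, the shortest paths from $j$ to $i$ and to $i'$ have
length at most $L$ and lie in different branches of the tree around $j$. Follow
each until it first meets $\Gamma$. Together they form a path through $j$ with
both ends in $\Gamma$ and its interior outside $\Gamma$. Add the interior to
$\Gamma$. This adds at most $2L$ vertices, and it raises $e(\Gamma)-|\Gamma|$ by
at least one, where $e(\Gamma)$ is the number of edges that $\Gamma$ spans.

Initially $e(\Gamma)-|\Gamma|\geq-y$. If $4y$ additions took place, then
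immediately afterwards we would have
\begin{align*}
   |\Gamma|\leq9Ly=n_p\leq\gamma(1/(4L))N,\qquad e(\Gamma)-|\Gamma|\geq3y .
\end{align*}
Sparsity gives $e(\Gamma)-|\Gamma|\leq9y/4+\Delta$, which is less than $3y$
because $y\geq2\Delta$. Hence there are fewer than $4y$ additions, and
$|D_p|\leq|\Gamma|\leq n_p$. The case $p=\chi$ is the claim.
\end{proof}

\section{Exponentially Small Block-Error Probability in the Tree Success Region}
\label{sec:main}
We now choose the radius of the shell and combine the two stages. Let
$P(\cC_N,W)$ be the largest error probability of the decoder over the codewords of
$\cC_N$, and let $\pblk(N,W)$ be its ensemble average. Let $\popt(N,W)$ be the
ensemble average of the least error probability that any measurement achieves on a
uniformly random codeword.

\begin{theorem}\label{thm:main}
Fix a finite field $\F_q$, degrees $3\leq d_v<d_c$, an exchangeable coefficient
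law, and a channel $W\in\Reg(d_v,d_c)$. There are constants $r,k$ and
$\beta,\delta>0$ such that the decoder of Section~\ref{sec:decoder} has constant
quantum depth, $O(N)$ gates and $O(N)$ classical running time, and satisfies the
following.
\begin{enumerate}[label=(\roman*)]
\item With probability $1-O(N^{1-\lceil d_v/2\rceil})$ over the code,
  \begin{align*}
     P(\cC_N,W)\leq e^{-\beta N}.
  \end{align*}
\item On the same event, this bound holds whenever at most $\delta N$ locations of
  the quantum stage are faulty.
\item We have $\pblk(N,W)=O(N^{1-\lceil d_v/2\rceil})$. If no two outputs of $W$
  are orthogonal, then
  \begin{align*}
     \pblk(N,W)=O\bigl(\popt(N,W)\bigr),
  \end{align*}
  and every measurement has error probability at least $\phi^{2N}/4$ on every code
  of the ensemble.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $r$ satisfying~\eqref{eq:criterion}. This fixes $\chi$. As $k$ grows, $L$
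is linear in $k$, so $K$ is polynomial in $k$ and $1/\gamma(1/(4L))$ is
exponential in $k$. In contrast, $\eta$ is doubly exponentially small. We can
therefore fix $k$ so that
\begin{align}\label{eq:choice}
   12K\eta\leq\min\bigl\{\gamma(1/(4L)),\ \delta_0/2\bigr\}.
\end{align}
Let $\mathcal E$ be the event that the graph is both $(1/(4L))$-sparse and
$(1/b_0)$-sparse and that $|B|\leq5\eta N$. By Lemmas~\ref{lem:sparse}
and~\ref{lem:good}, it fails with probability $O(N^{-\Delta})$. Consider a code for
which $\mathcal E$ holds and $d_{\min}>b$. By Lemma~\ref{lem:small}, such codes
have the probability stated in (i).

Take $s\coloneqq\lceil6\eta N\rceil$, so that $\Delta\leq s\leq7\eta N$. For any
codeword, the remainder in Lemma~\ref{lem:expansion} satisfies
\begin{align}\label{eq:remainder}
   \|\Theta\|\leq\Bigl(\frac{eN\eta}{s}\Bigr)^s\leq2^{-s}\leq2^{-6\eta N}.
\end{align}
By~\eqref{eq:choice}, Lemma~\ref{lem:count} applies. Each $\Phi_Z$ thus lies in the
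subspace where the registers differ from $\bc$ in at most
\begin{align*}
   Ks+|B|\leq12K\eta N\leq\delta_0N/2
\end{align*}
positions, and so does the sum of the $\Phi_Z$. The measured word $\by$ therefore
has more than $\delta_0N/2$ errors with probability at most $\|\Theta\|^2$.
Otherwise, Lemma~\ref{lem:classical} recovers $\by-\bc$ from
$H\by=H(\by-\bc)$. This proves (i) with $\beta\coloneqq12\eta\ln2$.

For (ii), let $\tau$ be the depth of the quantum stage, counting preparation and
measurement. The forward light cone of a location contains at most $2^\tau$
measured registers. Put $\delta\coloneqq2^{-\tau-1}\delta_0$, so that the light
cones of all faults contain at most $\delta_0N/2$ registers. No faulty location
lies in the backward light cone of any other register. The outcomes of the other
registers therefore have the same joint law as in the circuit without faults. With
probability at least $1-e^{-\beta N}$ there are at most $\delta_0N$ errors in
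total, and Lemma~\ref{lem:classical} applies again.

For (iii), what we have proved gives
\begin{align*}
   \pblk(N,W)\leq\Pr\{d_{\min}\leq b\}+O(N^{-\Delta})+e^{-\beta N}
   =O\bigl(\Pr\{d_{\min}\leq b\}\bigr).
\end{align*}
The last step uses the lower bound in Lemma~\ref{lem:small} and $\Delta\geq d_v$.
The upper bound in that lemma gives the first assertion. Lemma~\ref{lem:lower}
gives
\begin{align*}
   \popt(N,W)\geq\tfrac14\phi^{2b}\,\Pr\{d_{\min}\leq b\},
\end{align*}
which proves the second. Since $m<N$, every code of the ensemble has a nonzero
codeword. Lemma~\ref{lem:lower} with $w=N$ gives the third.
\end{proof}

\begin{corol}
Under the hypotheses of Theorem~\ref{thm:main}, there is a constant $p>0$ with the
following property. If each location of the quantum stage is faulty independently
with probability at most $p$, then the codes in part~(i) still have block-error
probability $e^{-\Omega(N)}$.
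\end{corol}
\begin{proof}
There are at most $CN$ locations for some constant $C$. For $p=\delta/(2C)$, the
Chernoff bound shows that more than $\delta N$ of them are faulty with probability
$e^{-\Omega(N)}$. Now apply part~(ii).
\end{proof}

\appendix

\section{Irregular LDPC Codes}\label{app:irregular}
Fix finite-support distributions of the variable and check degrees, with positive
design rate. Let $d_v$ now be the least variable degree, and let $\Delta$ be the
largest degree on either side. The sockets are matched uniformly at random, and
the edge coefficients are independent and uniform on $\F_q\setminus\{0\}$. Define
$P_r(W)$ as before, except that the degrees in the computation tree are drawn
independently from the edge-perspective distributions.

\begin{theorem}\label{thm:irregular}
Suppose that $d_v\geq3$ and that all check degrees are at least two. Then all
conclusions of Theorem~\ref{thm:main} hold for every symmetric CQ channel with
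$P_r(W)\to0$.
\end{theorem}
\begin{proof}
The shell measurement, the decoder, Section~\ref{sec:disturbance} and
Appendix~\ref{app:classical} use only the bounds on the degrees. The proof of
Lemma~\ref{lem:sparse} also uses $m\leq N$, which still holds. In
Lemma~\ref{lem:small}, a set of $w$ variables has at least $wd_v$ edges, so the
upper bound is unchanged. For the lower bound we take two variables of degree
$d_v$.

It remains to check Lemma~\ref{lem:good}. Reveal the ball of radius $L$ around a
uniformly random variable. Only boundedly many sockets are used, so its law
converges in total variation to that of a branching process. In this process the
root has the node-perspective degree law, and all other vertices have independent
edge-perspective degrees. Given the tree down to one level, the subtrees below the
variables of that level are independent computation trees. Thus $p_0=P_r(W)$ and
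$p_{h+1}\leq3\Delta^4p_h^2$ as before, and $\E|B|\leq(4\eta+o(1))N$. The martingale
argument is unchanged, and so is the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Correcting the Residual Errors}\label{app:classical}
Flipping single symbols is not enough when $d_v=3$, because each symbol on a cycle
of errors may see only one violated check. We therefore change small connected
sets of symbols.

Call a set of variables \emph{connected} if it is connected through shared checks.
A \emph{move} is a nonzero vector $\bg$ whose support is connected and has at most
$b$ elements. It is \emph{improving} for an error $\be$ if
$\wt(H(\be-\bg))<\wt(H\be)$. This can be tested from the syndrome. Put
$\gamma_0\coloneqq\gamma(1/b_0)/(\Delta+1)$.

\begin{lem}\label{lem:moves}
Under the hypotheses of Lemma~\ref{lem:classical}, every $\be$ with
$\wt(\be)\leq\gamma_0N$ has at least $\wt(\be)/(2\Delta b)$ improving moves with
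pairwise disjoint supports. In particular, $\wt(\be)\leq2\Delta^2b\wt(H\be)$.
\end{lem}
\begin{proof}
Distinct components of the support share no check. We may therefore assume that
the support $F$ is nonempty and connected, and we write $f\coloneqq|F|$. If
$f\leq b$, then $\be$ is itself a move. It is improving because $d_{\min}>b$ forces
$H\be\neq0$.

Suppose that $f>b$. Let $\Gamma$ be the subgraph induced by $F$ and its adjacent
checks. It has $n\leq(\Delta+1)f$ vertices and $a\geq3f$ edges. By sparsity,
$a\leq n+x$, where $x\coloneqq n/b_0+\Delta$. Call a check \emph{single} if it has
exactly one edge to $F$. Every single check is violated, and their number is at
least
\begin{align*}
   2(n-f)-a\geq a-2f-2x\geq f-2x .
\end{align*}

Take a rooted spanning tree of $\Gamma$. It omits at most $x+1$ edges. Repeatedly
detach a lowest vertex whose subtree has at least $b_0$ vertices, together with
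that subtree. Each detached piece has at most $1+\Delta(b_0-1)\leq b$ vertices, and
there are at most $n/b_0$ of them. What remains has fewer than $b_0$ vertices. This
partitions $\Gamma$ into connected pieces of size at most $b$, with at most
$y\coloneqq x+1+n/b_0$ edges between different pieces.

Let $X$ be the set of variables in a piece. If $X$ is nonempty, the restriction
$\be_X$ is a move. Subtracting it satisfies every single check adjacent to $X$. It
can newly violate only checks that are adjacent to both $X$ and $F\setminus X$.
Each check of the latter kind lies on an edge between different pieces, and it is
counted for at most $\Delta$ pieces. Summing over the pieces gives
\begin{align*}
   \sum_X\bigl[\wt(H\be)-\wt(H(\be-\be_X))\bigr]
   &\geq f-2x-\Delta y\\
   &\geq f-\frac{2(\Delta+1)^2}{b_0}f-\Delta(\Delta+3)\ \geq\ \frac f2,
\end{align*}
where we used $\Delta(\Delta+3)\leq b/4<f/4$. Each summand is at most $\Delta b$,
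so at least $f/(2\Delta b)$ of them are positive.

For the last assertion, every improving move is adjacent to a violated check, and
a check is adjacent to at most $\Delta$ disjoint supports.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:classical}]
Each move shares a check with boundedly many others. Colour the moves with a
bounded number of colours so that moves of one colour share no check. A
\emph{sweep} goes through the colours in turn and applies all improving moves of
the current colour. These moves do not affect one another, so in the analysis we
may apply them one at a time. The algorithm repeats sweeps until the syndrome is
zero, and it outputs the sum of the applied moves.

Set $\delta_0\coloneqq\gamma_0/(4\Delta^3b)$. The syndrome weight starts at no more
than $\Delta\delta_0N$ and never increases. As long as the residual error has
weight at most $\gamma_0N$, Lemma~\ref{lem:moves} shows that its weight is in fact
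at most $\gamma_0N/2$. One move changes this weight by at most $b\leq\gamma_0N/2$.
Hence Lemma~\ref{lem:moves} applies throughout.

Let $\be$ be the residual error at the start of a sweep, and consider the disjoint
improving moves of Lemma~\ref{lem:moves}. Each of them is either applied or shares
a check with a move applied earlier in the sweep. An applied move shares a check
with at most $\Delta^2b$ of them. The number of applied moves is therefore at least
\begin{align*}
   \frac{\wt(\be)}{2\Delta^3b^2}\geq\frac{\wt(H\be)}{2\Delta^4b^2}.
\end{align*}
So each sweep reduces the syndrome weight by a constant factor. After $O(\log N)$
sweeps the syndrome vanishes, and by Lemma~\ref{lem:moves} so does the residual
error.

A sweep is a circuit of constant depth and size $O(N)$. In a sequential
implementation, we keep a list of the violated checks and test only the moves
adjacent to them. A sweep then takes time $O(\wt(H\be))$, and these costs sum to
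$O(N)$.
\end{proof}

\section{Shallow Circuits for DQI on Regular max-LINSAT}\label{app:dqi}
Let $q$ be prime, let $\omega\coloneqq e^{2\pi\mathrm i/q}$, and let $\mu$ be a
probability distribution on $\F_q$. The pure-state channel $W_\mu$ has outputs
\begin{align*}
   \ket{\psi_x}\coloneqq\sum_{z\in\F_q}\sqrt{\mu(z)}\,\omega^{-xz}\ket z ,
\end{align*}
and it is symmetric with $U_d\ket z=\omega^{-dz}\ket z$. Fix $F\subseteq\F_q$. A
matrix $H$ and a right-hand side $\bv\in\F_q^N$ define a max-LINSAT instance, in
which $\bx\in\F_q^m$ satisfies constraint $j$ if $(H^\top\bx-\bv)_j\in F$. The
coherent Gibbs state $\ket{\Gamma_{\bv}}$ is the normalization of
\begin{align*}
   \sum_{\bx\in\F_q^m}\sqrt{\mu^{\otimes N}(H^\top\bx-\bv)}\,\ket{\bx}.
\end{align*}

\begin{theorem}\label{thm:dqi}
Let $H$ be drawn from the regular ensemble with $3\leq d_v<d_c$, let
$W_\mu\in\Reg(d_v,d_c)$, and fix $\epsilon>0$. The following hold with probability
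$1-o(1)$ over $H$.
\begin{enumerate}[label=(\roman*)]
\item For every $\bv$, a constant-depth quantum circuit outputs an assignment that
  satisfies at least $(\mu(F)-\epsilon)N$ constraints, with probability
  $1-e^{-\Omega(N)}$.
\item For all but an $e^{-\Omega(N)}$ fraction of the vectors $\bv$, a circuit of
  depth $O(\log N)$ and size $O(N\log N)$ prepares $\ket{\Gamma_{\bv}}$ to within
  Euclidean distance $e^{-\Omega(N)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the following fact from~\cite[Theorem~19 and Lemma~21]{mprp}. On each
computation tree $T$, BPQM gives a projective measurement $\{\Pi_T(y)\}$ of the
outputs alone that attains $\perr(T)$ and satisfies
\begin{align*}
   U_{\bd}\Pi_T(y)U_{\bd}^\dagger=\Pi_T(y+d_o)\qquad\text{for all }\bd\in\cC_T .
\end{align*}
It has the property in Lemma~\ref{lem:base}, and we take it as the base
measurement. The function $\maj$ commutes with adding a constant to all its
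arguments. Hence $U_{\bd}\Pi_j(y)U_{\bd}^\dagger=\Pi_j(y+d_j)$ whenever $\bd$
satisfies the checks within distance $L/2$ of $j$.

Choose $k$ so that~\eqref{eq:choice} holds and
$\sqrt{8\Delta^LK\eta}+5\eta\leq\epsilon/2$. This is possible because $\eta$ is
doubly exponentially small in $k$. We work on the event of
Theorem~\ref{thm:main}(i), and keep the notation $s,\Theta,\beta$ from its proof.

\emph{Decoding a coset.}
Add a register $S$ of $m$ qudits that holds a syndrome $\bs$. For $j\in G$, choose
an assignment $\bg$ on the ball of radius $L/2$ around $j$ whose syndrome agrees
with $\bs$ at the checks of that ball. One exists because the ball is a tree. Put
\begin{align*}
   \Pi_j^{\bs}(y)\coloneqq U_{\bg}\Pi_j(y-g_j)U_{\bg}^\dagger,\qquad
   \widetilde V_j\coloneqq\sum_{\bs,y}\ket{\bs}\bra{\bs}\otimes\Pi_j^{\bs}(y)
   \otimes X_j^y .
\end{align*}
By covariance, $\Pi_j^{\bs}$ does not depend on the choice of $\bg$. The product
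$\widetilde V$ of these unitaries, taken in the same order as before, has constant
depth. It acts as $V$ when $\bs=\mzero$.

For $\bd\in\F_q^N$, let $T_{\bd}$ add $H\bd$ to $S$ and apply $U_{\bd}$ to the
outputs. Let $X^{\bd}\coloneqq\prod_jX_j^{d_j}$, which commutes with $\widetilde V$
and with every $T_{\bd'}$. Write $\bd_G$ and $\bd_B$ for the restrictions of $\bd$,
padded with zeros. The definition gives
$U_{\bd}\Pi_j^{\bs}(y)U_{\bd}^\dagger=\Pi_j^{\bs+H\bd}(y+d_j)$. Thus
$T_{\bd}\widetilde V_jT_{\bd}^\dagger=\widetilde V_jX_j^{-d_j}$, and
\begin{align}\label{eq:covariance}
   \widetilde VT_{\bd}=X^{\bd_G}T_{\bd}\widetilde V .
\end{align}

Let $\ket{\psi_{\bc}}\coloneqq\bigotimes_j\ket{\psi_{c_j}}$ and
$\Psi\coloneqq\ket{\mzero}_S\ket{\psi_{\mzero}}\ket{\mzero}_R$. Both circuits start
by preparing
\begin{align*}
   \Omega_{\bv}
   \coloneqq q^{-N/2}\sum_{\bc\in\F_q^N}\omega^{-\bv\cdot\bc}
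     \ket{H\bc}_S\ket{\psi_{\bc}}\ket{-\bc}_R
   =q^{-N/2}\sum_{\bc\in\F_q^N}\omega^{-\bv\cdot\bc}X^{-\bc}T_{\bc}\Psi .
\end{align*}
This takes constant depth, because the sum runs over all words and $H$ is sparse.
On $S$ we use the Fourier basis
$\ket{\tilde{\bx}}\coloneqq q^{-m/2}\sum_{\bs}\omega^{-\bs\cdot\bx}\ket{\bs}$.

\emph{Proof of (i).}
Apply $\widetilde V$, measure $S$ in the Fourier basis, and output the result
$\bx$. For the analysis, also measure the channel outputs in the standard basis,
with result $\bz$. By~\eqref{eq:covariance},
\begin{align*}
   \widetilde V\Omega_{\bv}
   =q^{-N/2}\sum_{\bc}\omega^{-\bv\cdot\bc}X^{-\bc_B}T_{\bc}\widetilde V\Psi .
\end{align*}
For every $\bd$ supported on $G$, this is an eigenvector of $T_{\bd}$ with
eigenvalue $\omega^{\bv\cdot\bd}$. On $\ket{\tilde{\bx}}\ket{\bz}$, the eigenvalue
of $T_{\bd}$ is $\omega^{\bd\cdot(H^\top\bx-\bz)}$. Therefore, with certainty,
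\begin{align}\label{eq:constraint}
   (H^\top\bx-\bv)_j=z_j\qquad\text{for all }j\in G .
\end{align}

Let $O_j$ project onto the event $z_j\in F$. The operator
$\widetilde V^\dagger O_j\widetilde V$ preserves the standard basis value of $S$,
and it acts on at most $w$ of the registers $R_i$, for a constant $w$. Its matrix
element between the terms $\bc$ and $\bc'$ of $\Omega_{\bv}$ thus vanishes unless
$\bc-\bc'$ is a codeword of weight at most $w$. By Lemma~\ref{lem:small}, we may
assume that $d_{\min}>w$, so only the diagonal terms remain. Since $O_j$ commutes
with $T_{\bc}$ and $X^{\bc}$, equation~\eqref{eq:covariance} shows that they are
all equal. Hence, for every $\bv$,
\begin{align*}
   \Pr\{z_j\in F\}=\bra{\Psi}\widetilde V^\dagger O_j\widetilde V\ket{\Psi}.
\end{align*}

Let $E_j\coloneqq\mI-\ket{\psi_0}\bra{\psi_0}$ act on output $j$. By
Lemmas~\ref{lem:expansion} and~\ref{lem:count}, the vector $\widetilde V\Psi$
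differs by $\Theta$ from a vector in the spectral subspace
$\sum_jE_j\leq\Delta^LKs$. Taking expectations in $\widetilde V\Psi$ gives
\begin{align*}
   \frac1N\sum_j\langle E_j\rangle\leq7\Delta^LK\eta+\|\Theta\|^2
   \leq8\Delta^LK\eta .
\end{align*}
The Fuchs--van de Graaf inequality gives
$|\Pr\{z_j\in F\}-\mu(F)|\leq\sqrt{\langle E_j\rangle}$. By concavity,
\eqref{eq:constraint} and the bound $|B|\leq5\eta N$, the expected number of
satisfied constraints is at least $(\mu(F)-\epsilon/2)N$.

The circuit has constant depth and a product input. The indicators of the
constraints therefore split into boundedly many families, each with pairwise
disjoint backward light cones and hence mutually independent. Hoeffding's
inequality, applied to each family with a deviation of order $N$, proves (i).

\emph{Proof of (ii).}
Define a unitary $\mathcal U$ as follows. Apply $\widetilde V$ with fresh registers
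in place of the $R_j$, and let $\by$ denote their content. Run the circuit of
Lemma~\ref{lem:classical} reversibly on $H\by-\bs$, and subtract its output from
$\by$ to obtain an estimate. Add the estimate to $R$, and undo the other steps.
This takes depth $O(\log N)$ and size $O(N\log N)$.

By~\eqref{eq:covariance}, on the input $\ket{H\bc}\ket{\psi_{\bc}}$ the word $\by$
is distributed as $\bc_G$ plus the outcome for the zero codeword. The proof of
Theorem~\ref{thm:main} thus shows that the estimate equals $\bc$ with probability
at least $1-e^{-\beta N}$, for every $\bc\in\F_q^N$. Suppressing work registers in
the state $\ket0$, we obtain
\begin{align*}
   \bigl\|\mathcal U\ket{H\bc}\ket{\psi_{\bc}}\ket{-\bc}
   -\ket{H\bc}\ket{\psi_{\bc}}\ket{\mzero}\bigr\|\leq2e^{-\beta N/2}.
\end{align*}
The ideal output is
\begin{align*}
   \Xi_{\bv}
   &\coloneqq q^{-N/2}\sum_{\bc}\omega^{-\bv\cdot\bc}
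      \ket{H\bc}\ket{\psi_{\bc}}\ket{\mzero}\\
   &=q^{(N-m)/2}\sum_{\bx}\sqrt{\mu^{\otimes N}(H^\top\bx-\bv)}\,
      \ket{\tilde{\bx}}\ket{H^\top\bx-\bv}\ket{\mzero}.
\end{align*}
We now average over the right-hand side, as in~\cite{shutty}. Orthogonality of
characters gives
\begin{align*}
   \E_{\bv}\|\mathcal U\Omega_{\bv}-\Xi_{\bv}\|^2\leq4e^{-\beta N}.
\end{align*}
So the distance is at most $e^{-\beta N/4}$ for all but a $4e^{-\beta N/2}$
fraction of the vectors $\bv$. For these $\bv$, the vector $\Xi_{\bv}$ is nonzero,
and normalizing it at most doubles the distance. Finally, apply the Fourier
transform to $S$ and subtract $H^\top\bx-\bv$ from the outputs. These steps take
constant depth, and they map the normalized $\Xi_{\bv}$ to $\ket{\Gamma_{\bv}}$
with all other registers in $\ket0$.
\end{proof}

\end{document}
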